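# Confidence Sets Based on Uniformly Sparse Penalized Least Squares Estimators in Gaussian Designs: Transitions near $k=n^{1/2}$ and $k=n^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest honest confidence sets that can be based on a penalized least squares estimator whose probability of estimating any given zero coefficient as nonzero is at most $\varepsilon$, uniformly in the parameter. The errors are normal with known variance, and the penalty may depend on the design but not on the response. For an $n\times k$ design with independent standard normal entries and $k\le n/2$, we compare the best possible diameter with a benchmark achieved by thresholding least squares. With high probability, the logarithm of their ratio has order
$$\frac{k}{\sqrt n}\sqrt{\log\Big(2+\frac k{\sqrt n}\Big)}+\frac{k^3}{n^2},$$
up to an additive constant and a factor of at most $\log^2k$ in the second term. The lower bound covers all convex penalties if $\varepsilon\le1/4$, and all penalties if $\varepsilon\le e^{-Ck}$. The upper bound is attained by a norm penalty.

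*MSC Subject Classifications:* Primary 62F25; secondary 62J07, 60B20

*Keywords:* sparse estimator, penalized least squares, confidence set, false selection, random design, successive projections

## 1 Introduction

Pötscher (2009) proved that an honest confidence set containing a sparse estimator cannot have diameter uniformly of order $n^{-1/2}$. His argument shows that the estimator vanishes with high probability at certain nonzero parameter values, which the confidence set must then reach from the origin. He also observed (his Remark 6) that the conclusion becomes stronger for any class of estimators that can be shown to vanish on a larger set. We determine how much stronger it becomes for the class of penalized least squares estimators, when the penalty can be chosen freely and false selections are controlled uniformly in the parameter.

Consider normal linear regression with unit variance, $k\le n/2$ regressors, and a design with independent standard normal entries. Require the probability of falsely selecting any given regressor to be at most $\varepsilon=\Phi(-z)\le 1/4$. Thresholding the least squares estimator meets this requirement, with confidence sets of diameter $O(z\sqrt{k/n})$. For the best penalized least squares estimator this benchmark is multiplied by a factor which, with high probability, behaves as follows.

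| Number of regressors | Logarithm of the factor |
|---|---|
| $k=O(\sqrt n)$ | bounded |
| $\sqrt n\ll k\le n^{3/4}/\log n$ | of exact order $(k/\sqrt n)\sqrt{\log(k/\sqrt n)}$ |
| $k=n^{\alpha+o(1)}$, $3/4\le\alpha\le1$ | $n^{3\alpha-2+o(1)}$ |
| $k$ of the same order as $n$ | of exact order $k$ |

Here "best" refers to all convex penalties, and to all penalties if $\varepsilon\le e^{-Ck}$. The penalized form thus costs only a constant factor up to $k\approx\sqrt n$, and an exponential factor when $k$ is proportional to $n$. In between, near $k=n^{3/4}$, a second mechanism takes over and the growth accelerates.

The closest earlier results treat particular penalties. Pötscher and Schneider (2010) determine the length of intervals based on hard thresholding, the LASSO, and the adaptive LASSO for orthogonal regressors. Amann and Schneider (2018) find the asymptotic shape of adaptive LASSO confidence sets for fixed $k$. Conditions under which a given convex penalty avoids or makes false selections appear in Zhao and Yu (2006), Lee, Sun, and Taylor (2015), and Su, Bogdan, and Candès (2017). Bellec (2018) bounds the prediction error under a given seminorm penalty from below by letting the signal grow, a device we also use. Zhang, Wainwright, and Jordan (2017) and Celentano and Montanari (2022) obtain risk bounds for whole classes of penalties, without a constraint on false selections.

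Our problem reduces to asking how far successive projections onto $2k$ affine hyperplanes can move a point. Such orbits are bounded (Aharoni, Duchet, and Wajnryb (1984)). For related results on their displacements see Kirchheim, Kopecká, and Müller (2009) and Güntürk and Thao (2019). The main work below is to find the size of the largest orbit for a Gaussian design.

Section 2 contains the reduction, valid for every design of full column rank, and Section 2.1 gives an upper bound for nearly orthogonal designs. Section 3 states the main results, and Section 3.1 proves the lower bounds.

## 2 On the size of confidence sets based on penalized least squares estimators

Let
$$Y=X\theta+Z,\qquad Z\sim N(0,I_n),\qquad\theta\in\mathbb R^k,$$
where $X$ is fixed and has linearly independent columns $x_1,\dots,x_k$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$-norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

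A *penalized least squares estimator* is a measurable choice $\hat\theta=\hat\theta(Y)$ of a global minimizer of
$$\tfrac12|Y-X\vartheta|^2+f(\vartheta).\tag{1}$$
The penalty $f:\mathbb R^k\to(-\infty,\infty]$ is not identically infinite. It may depend on $X$, but not on $Y$. [Convex penalties are understood to be lower semicontinuous.] For $0<\varepsilon<1/2$ we call an estimator *$\varepsilon$-sparse* if
$$P_\theta(\hat\theta_i\ne0)\le\varepsilon\quad\text{for all $i$ and all $\theta$ with }\theta_i=0,\tag{2}$$
and we put $z=\Phi^{-1}(1-\varepsilon)$.

Following Pötscher (2009), a confidence set $\mathcal C$ is *based on* $\hat\theta$ if it contains $\hat\theta$ almost surely, and for a unit vector $e$ we set
$$\operatorname{ext}(\mathcal C,\hat\theta,e)=\sup\{\lambda\ge0:\hat\theta+\lambda e\in\mathcal C\}.$$
The set has *level* $\delta\in(0,1)$ if $\inf_\theta P_\theta(\theta\in\mathcal C)\ge\delta$. [Inner probability is used for events concerning the size of $\mathcal C$ that are not measurable.]

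**Remark 1** *(The benchmark)* Let $2\Phi(-t)=\varepsilon$, and replace by zero every least squares coefficient whose standardized value is at most $t$ in absolute value. This estimator is $\varepsilon$-sparse. Its distance from least squares is at most $t\sqrt k/s_{\min}(X)$, where $s_{\min}$ is the smallest singular value. For a Gaussian design with $k\le n/2$, $\varepsilon\le 1/4$, and fixed $\delta$, this gives confidence balls of diameter $O(z\sqrt{k/n})$.

We now describe the relevant geometry. Let $W$ be the column space of $X$. For $S\subseteq\{1,\dots,k\}$ let $P_S$ be the orthogonal projection onto $L_S=\operatorname{span}\{x_i:i\in S\}$. Let $a_i\in W$ be the unit vector orthogonal to all $x_j$, $j\ne i$, with $\langle a_i,x_i\rangle>0$. Then $\langle a_i,Y\rangle$ is the $i$-th standardized least squares coefficient, and
$$\Sigma=(\langle a_i,a_j\rangle)_{i,j}$$
is the correlation matrix of the least squares estimator. For $v\in W$ put
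$$Q_iv=v-\langle a_i,v\rangle a_i,\qquad A_i^\pm v=Q_iv\pm a_i .$$
Thus $A_i^\pm$ projects onto the hyperplane $\langle a_i,\cdot\rangle=\pm1$.

We call the maps $A_i^\pm$ and $P_S$ *moves*. Let $O_N=O_N(X)$ be the finite symmetric set of points reachable from $0$ in at most $N$ moves. Define
$$M=\overline{\operatorname{conv}}\bigcup_NO_N,\qquad R=R(X)=\sup_{v\in M}|v|.$$
For orthogonal regressors $M$ is a cube and $R=\sqrt k$.

The set $M$ is unchanged if only the moves $A_i^\pm$ are allowed. Indeed, the resulting closed convex set is invariant under $Q_i=(A_i^++A_i^-)/2$. It is then invariant under $P_S$, because powers of a product of orthogonal projections converge to the projection onto the intersection of their ranges (Halperin (1962)).

The first lemma is a quantitative form of the boundedness theorem of Aharoni, Duchet, and Wajnryb (1984).

**Lemma 2** *$R\le k\,(\det\Sigma)^{-1/2}$.*

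**Proof.** Consider an orbit $v_0=0,v_1,\dots,v_T$ under the moves $A_i^\pm$. After truncation we may assume that $|v_T|$ is maximal along the orbit. List the indices used as $i_1,\dots,i_m$, so that their times of last use satisfy $\tau_1>\dots>\tau_m$.

Let $\Pi_j$ project onto $V_j=\operatorname{span}(a_{i_1},\dots,a_{i_j})$, with $V_0=\{0\}$. Put
$$r_j=|\Pi_jv_T|,\qquad s_j=|\Pi_{j-1}a_{i_j}|,\qquad \gamma_j=(1-s_j^2)^{1/2}.$$
Since $v_T-v_{\tau_j}\in V_{j-1}$, maximality gives $|\Pi_{j-1}v_{\tau_j}|\le r_{j-1}$. Also $\langle a_{i_j},v_{\tau_j}\rangle=\pm1$. Hence the common component of $v_T$ and $v_{\tau_j}$ in $V_j\cap V_{j-1}^\perp$ has length at most $(1+s_jr_{j-1})/\gamma_j$, and
$$r_j^2\le r_{j-1}^2+\frac{(1+s_jr_{j-1})^2}{\gamma_j^2}\le\frac{(r_{j-1}+1)^2}{\gamma_j^2}.$$
Therefore $|v_T|=r_m\le m/\prod_j\gamma_j$. Finally, $\prod_j\gamma_j^2$ is a principal minor of the correlation matrix $\Sigma$, and so is at least $\det\Sigma$. ∎

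**Theorem 3** *Let $\hat\theta$ be an $\varepsilon$-sparse penalized least squares estimator.*

*(a) If $t>0$ and $X\theta\in t\operatorname{conv}O_N$, then*
$$P_\theta(\hat\theta\ne0)\le(N+1)\,k\,\Phi(t-z).$$

*(b) If the penalty is convex, then for every $s>0$*
$$\inf_\theta P_\theta\big(|X(\hat\theta-\theta)|<zR-s\big)\le e^{-s^2/2}.$$

*(c) Conversely, let $2\Phi(-t)=\varepsilon$. The norm penalty $f(\vartheta)=t\max_{v\in M}\langle v,X\vartheta\rangle$ yields an $\varepsilon$-sparse estimator satisfying*
$$|X(\hat\theta-\theta)|\le tR+|Z_W|,$$
*where $Z_W$ is the projection of $Z$ onto $W$.*

**Proof.** By (2) and the Neyman–Pearson lemma, for $t\ge 0$,
$$P_\theta(\hat\theta_i\neq0)\le\Phi(t-z)\quad\text{if }|\langle a_i,X\theta\rangle|=t.\tag{3}$$

(a) We may assume $k\varepsilon<1$. Then $P_0(\hat\theta=0)>0$, so $f(0)<\infty$. The set of responses for which $0$ minimizes (1) is
$$\mathcal Z=\{y:\langle y,X\vartheta\rangle\le\tfrac12|X\vartheta|^2+f(\vartheta)-f(0)\text{ for all }\vartheta\}.$$
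It is closed and convex, and on its interior $0$ is the only minimizer. Consequently $q(\mu)=P(\mu+Z\notin\mathcal Z)$ equals $P_\theta(\hat\theta\ne0)$ for $\mu=X\theta$. In particular $q(0)\le k\varepsilon$.

Suppose that $y'\in\mathcal Z$, that $y-y'\perp L_S$, and that $\hat\theta(y)$ is supported in $S$. On vectors supported in $S$, the criteria (1) for $y$ and $y'$ differ by a constant. Hence $y\in\mathcal Z$.

Apply this observation with $y'=\mu+Z$. The choice $y=P_S\mu+Z$, together with (2), gives
$$q(P_S\mu)\le q(\mu)+k\varepsilon.$$
The choice $y=Q_i\mu\pm ta_i+Z$, together with (3), gives
$$q(Q_i\mu\pm ta_i)\le q(\mu)+\Phi(t-z).$$
Induction proves the bound on $tO_N$. It extends to the convex hull because $1-q$, a convolution of log-concave functions, is log-concave (Prékopa (1973)).

(b) For $x\in W$ let $G(x)$ be the minimum of (1) at $Y=x$, and let $T(x)=X\hat\theta(x)$. By Moreau (1965), $G$ is convex and differentiable, $\nabla G(x)=x-T(x)$, and both $T$ and $\nabla G$ are 1-Lipschitz. The function $\bar G(\mu)=EG(\mu+Z_W)$ is therefore convex, with gradient $\mu-ET(\mu+Z_W)$.

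Fix $a=\pm a_i$, a point $\mu_0\in W$ orthogonal to $a$, and $t\ge0$. By (3), the 1-Lipschitz function $\langle a,T(\mu_0+ta+Z_W)\rangle$ of $Z_W$ vanishes with probability at least $\Phi(z-t)$. By the Gaussian isoperimetric inequality (Borell (1975)), it exceeds any $s\ge0$ with probability at most $\Phi(t-z-s)$. With $\zeta\sim N(0,1)$ we obtain
$$\langle a,\nabla\bar G(\mu_0+ta)\rangle\ge t-E(\zeta+t-z)_+=z-E(z-t-\zeta)_+ .$$
The integral of the last expectation over $t\ge0$ is at most $(z^2+1)/2$. Hence
$$\bar G(\mu)-\bar G(Q_i\mu)\ge z|\langle a_i,\mu\rangle|-(z^2+1)/2\qquad(\mu\in W).\tag{4}$$

Take any $v=A_{i_1}^\pm\cdots A_{i_N}^\pm0\neq0$. Put $y_0=v/|v|$ and $y_r=Q_{i_r}y_{r-1}$. The identity $\langle y,A_i^\pm v'\rangle=\langle Q_iy,v'\rangle\pm\langle a_i,y\rangle$ gives
$$|v|\le\sum_{r\le N}|\langle a_{i_r},y_{r-1}\rangle|.$$
Given $\eta>0$, continue the sequence with cyclic projections until $|y_{N'}|\le\eta$. Sum (4) over the points $\rho y_0,\dots,\rho y_{N'-1}$, where $\rho>0$, and use convexity twice:
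$$\langle y_0,\nabla\bar G(\rho y_0)\rangle\ge\frac{\bar G(\rho y_0)-\bar G(0)}\rho\ge z|v|-\frac{N'(z^2+1)}{2\rho}-\eta|\nabla\bar G(0)|.$$
Thus the supremum of $E\langle y,\mu-T(\mu+Z_W)\rangle$ over $\mu$ and unit vectors $y$ is at least $zR$. A 1-Lipschitz function of a standard normal vector falls more than $s$ below its mean with probability at most $e^{-s^2/2}$. This proves (b).

(c) By Lemma 2 the symmetric set $M$ is compact. It contains every $a_i$, so $f$ is a norm. Put $U=X\theta+Z_W$. Moreau's decomposition gives $X\hat\theta=U-v$, where $v$ is the point of $tM$ nearest to $U$. The error bound follows.

If $|\langle a_i,U\rangle|\le t$, then $v'=Q_iv+\langle a_i,U\rangle a_i$ is a convex combination of the points $Q_iv\pm ta_i\in tM$. Since $U-v'=Q_i(U-v)$, uniqueness of the nearest point forces $v'=v$, and therefore $\hat\theta_i=0$. When $\theta_i=0$, the event $|\langle a_i,U\rangle|\le t$ has probability $1-\varepsilon$. ∎

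**Corollary 4** *Fix $X$ and $\delta$. Let $r(\varepsilon)$ be the infimum of all $r$ such that $\{\vartheta:|X(\vartheta-\hat\theta)|\le r\}$ has level $\delta$ for some $\varepsilon$-sparse penalized least squares estimator. Then $r(\varepsilon)/z\to R(X)$ as $\varepsilon\to0$. The same holds if only convex penalties are admitted.*

**Proof.** Theorem 3(c) gives the upper bound, since $t/z\to1$. For the lower bound fix $v\in O_N$ and $\eta\in(0,1)$. By Theorem 3(a), at $X\theta=(1-\eta)zv$ the probability that $\hat\theta=0$ tends to one, uniformly over the estimators in question. Hence $r(\varepsilon)\ge(1-\eta)z|v|$ for small $\varepsilon$. ∎

### 2.1 Nearly orthogonal designs

For a Gaussian design, Lemma 2 gives an exponent of order $k^2/n$. This is too large when $k$ is much smaller than $n$, and we now improve it. Put
$$B=I-\Sigma,\qquad\beta=\|B\|_{\rm op},\qquad L=1+\lfloor\log_2k\rfloor,\qquad\nu_d=\max_i\max_{\#D\le d}\Big(\sum_{j\in D}B_{ij}^2\Big)^{1/2}.$$
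In the coordinates $v=\sum_i\xi_ia_i$, the map $Q_i$ replaces $\xi_i$ by $(B\xi)_i$, and $A_i^\pm$ replaces it by $(B\xi)_i\pm1$. The other coordinates do not change. We call either operation an *update* of coordinate $i$.

**Lemma 5** *Suppose $\beta L\le1/4$. Let $\xi(0),\dots,\xi(T)$ be generated by any sequence of the maps $Q_i$, and let $S$ be the set of coordinates updated at least once. Then*
$$|\xi(T)_S|\le4\beta L\,|\xi(0)|.$$

[The bound does not depend on the number of updates.]

**Proof.** For an interval $I=[s,t]$ of times, let $V(I)^2$ be the maximum of $\sum_r|\xi(\tau_r)-\xi(\tau_{r-1})|^2$ over increasing sequences in $I$. The function $V^2$ is superadditive over non-overlapping intervals. For any set $J$ of coordinates and any times $t_i\in I$ we claim that
$$\Big(\sum_{i\in J}\big(B\xi(t_i)-B\xi(s)\big)_i^2\Big)^{1/2}\le\beta L\,V(I).\tag{5}$$
This follows from the dyadic argument of Rademacher and Menshov. Sort the times as $s=\tau_0\le\tau_1\le\dots\le\tau_m$, where $m\le k$. Every interval $(0,r]$ with integer $r\le m$ is a disjoint union of dyadic intervals, with at most one of each of the $L$ possible lengths. Let $\Delta_1,\Delta_2,\dots$ be the increments of $r\mapsto\xi(\tau_r)$ over the dyadic subintervals of $(0,m]$ of one length. Their contribution to the vector in (5) has squared norm at most
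$$\sum_p|B\Delta_p|^2\le\beta^2V(I)^2.$$
The triangle inequality over the $L$ lengths gives (5).

Next we bound $V$ in terms of itself. Let $h_r=|\xi(r)-\xi(r-1)|$. The $r$-th projection lowers $|\sum_i\xi_ia_i|^2$ by $h_r^2$, so $\sum_rh_r^2\le(1+\beta)|\xi(0)|^2$.

Suppose coordinate $i$ is updated during $(s,t]$, first at time $s_i$ and last at time $t_i$. Since $B_{ii}=0$,
$$\xi_i(t)-\xi_i(s)=\pm h_{s_i}+\big(B\xi(t_i)-B\xi(s_i)\big)_i .$$
Two applications of (5) give
$$|\xi(t)-\xi(s)|\le\Big(\sum_{s<r\le t}h_r^2\Big)^{1/2}+2\beta L\,V([s,t]).$$
Apply this to the increments of a sequence attaining $V=V([0,T])$. Minkowski's inequality and superadditivity yield
$$V\le(1+\beta)^{1/2}|\xi(0)|+2\beta LV,$$
so $V\le3|\xi(0)|$.

Finally, for $i\in S$ we have $\xi_i(T)=(B\xi(t_i))_i$, where $t_i$ is its last update. By (5), $|\xi(T)_S|\le\beta|\xi(0)|+\beta LV\le 4\beta L|\xi(0)|$. ∎

**Theorem 6** *If an integer $1\le d\le k$ satisfies*
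$$4\beta L+2\sqrt d\,(\nu_d+4\beta^2L)\le1/2,\tag{6}$$
*then $R\le5\sqrt d\;2^{k/d}$.*

**Proof.** Let $\mathcal A_m$ be the set of coordinate vectors reachable from $0$ by moves $A_i^\pm$ that use at most $m$ distinct indices, with $\mathcal A_m=\{0\}$ for $m\le0$. Put
$$R_m=\sup_{\xi\in\mathcal A_m}|\xi|,\qquad F_m=\sup_{\xi\in\mathcal A_m}\max_{i\le k}|(B\xi)_i|.$$
Both are finite by Lemma 2.

Consider a nontrivial orbit that uses a set $S$ of at most $m$ indices. Let $D$ consist of the $\min(d,\#S)$ indices whose last updates occur earliest, and let $\tau$ be the last time at which an index in $D$ is updated. After time $\tau$, precisely the indices in $S\setminus D$ are updated.

The moves are affine, so the endpoint of the orbit is $p+p'$. Here $p$ arises from $\xi(\tau)$ by replacing each later move $A_i^\pm$ with $Q_i$, and $p'\in\mathcal A_{m-d}$ arises by applying the later moves to $0$. The vector $p$ is supported in $S$ and satisfies
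$$|p_D|\le\min\{R_m,\sqrt d\,(F_m+1)\},\qquad|p_{S\setminus D}|\le4\beta LR_m .$$
The first bound holds because $p_D=\xi(\tau)_D$, and the second is Lemma 5. Every row of $B$ has norm at most $\beta$, so
$$R_m\le\sqrt d\,(F_m+1)+4\beta LR_m+R_{m-d},$$
$$F_m\le(\nu_d+4\beta^2L)R_m+F_{m-d}.$$
By (6), the quantity $U_m=R_m+2\sqrt dF_m$ satisfies
$$U_m\le U_m/2+\sqrt d+U_{m-d}.$$
Thus $U_k\le2\sqrt d\,2^{\lceil k/d\rceil}$. The result follows from $R\le(1+\beta)^{1/2}R_k$ and $\beta\le1/8$. ∎

## 3 Confidence sets under a Gaussian design

From now on $X$ has independent $N(0,1)$ entries and $2\le k\le n/2$. Sparsity and coverage are understood conditionally on $X$. Put
$$\kappa=\frac kn,\qquad\lambda=\frac k{\sqrt n},\qquad\psi_1=\lambda\sqrt{\log(2+\lambda)},\qquad\psi_2=\frac{k^3}{n^2},$$
$$\psi=\psi_1+\psi_2,\qquad\bar\psi=\psi_1+\psi_2\min\{\log^2k,\;n/k\}.$$

For a $p\times q$ standard Gaussian matrix with $p\ge q$, each of the events
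$$s_{\min}<\sqrt p-\sqrt q-t,\qquad s_{\max}>\sqrt p+\sqrt q+t\tag{7}$$
has probability at most $e^{-t^2/2}$ (Davidson and Szarek (2001), Theorem II.13). Let $\mathcal E$ be the event that all singular values of $X$ lie within $1.1\sqrt k$ of $\sqrt n$. Then $P(\mathcal E^c)\le2e^{-k/200}$. On $\mathcal E$ the eigenvalues of $X'X$ lie in $[n/K,Kn]$, where $K=25$.

**Theorem 7** *Let $N=3^{k+1}$. With probability at least $1-C/k$, the event $\mathcal E$ occurs and the following hold.*

*(a) $R(X)\le C\sqrt k\,e^{C\bar\psi}$.*

*(b) $O_N$ contains a vector of length at least $c\sqrt k\,e^{c\psi}$. In particular, $R(X)\ge c\sqrt k\,e^{c\psi}$.*

*(c) $\operatorname{conv}O_N$ contains $X\theta$ whenever $\sqrt n\,|\theta|_1\le c\,e^{c\psi}$.*

**Proof.** Here and in Section 3.1 we may assume that $k$ exceeds a large absolute constant. We prove (a) now, and (b) and (c) in Section 3.1.

On $\mathcal E$ the eigenvalues of $\Sigma$ lie between $(s_{\min}/s_{\max})^2$ and its reciprocal. They are therefore bounded away from zero, and $\beta\le C\sqrt\kappa$. Since $\operatorname{tr}\Sigma=k$, it follows that $-\log\det\Sigma\le Ck\kappa$.

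Fix a small absolute constant $c_0$, and suppose first that $\kappa\log^2k>c_0$. Lemma 2 gives $R\le ke^{Ck\kappa}$. In this case $\log k\le k\kappa\le\bar\psi/c_0$, which proves (a).

Now suppose $\kappa\log^2k\le c_0$, so that $\bar\psi=\psi_1+\psi_2\log^2k$. Put
$$d=\Big\lfloor\frac k{C_0(1+\bar\psi)}\Big\rfloor,$$
where $C_0$ is a large absolute constant. For large $k$ we have $d\ge1$, and hence $k/d\le2C_0(1+\bar\psi)$.

To bound $\nu_d$, let $\Omega=(X'X)^{-1}$. On $\mathcal E$ we have $|B_{ij}|\le Kn|\Omega_{ij}|$, and the off-diagonal part of each row of $\Omega$ has norm at most $C\sqrt\kappa/n$. By orthogonal invariance, the direction of that part is distributed as $\zeta/|\zeta|$ with $\zeta\sim N(0,I_{k-1})$.

There are at most $(ek/d)^d$ sets $D$ with $\#D\le d$. Gaussian concentration and a union bound therefore give
$$|\zeta|\ge\sqrt k/2,\qquad\max_{\#D\le d}|\zeta_D|\le C\sqrt{d\log(ek/d)},$$
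except with probability $Ck^{-3}$. A union bound over the rows shows that, with probability at least $1-C/k$,
$$\nu_d\le C\sqrt{d\log(ek/d)/n}.$$

The left-hand side of (6) is then at most
$$C\sqrt{c_0}+C\lambda\,\frac{\sqrt{\log(ek/d)}}{k/d}+C\sqrt d\,\kappa\log k .$$
The last term is at most $C/\sqrt{C_0}$. For the middle term, use that $\sqrt{\log(ex)}/x$ decreases for $x\geq1$, that $k/d\ge C_0(1+\psi_1)$, and that $\log(1+\psi_1)\le2\log(2+\lambda)$. This bounds it by $C\sqrt{\log(eC_0)}/C_0$. Thus (6) holds for suitable $c_0$ and $C_0$, and Theorem 6 gives (a). ∎

The consequences for confidence sets are as follows.

**Corollary 8** *Suppose $X$ satisfies the conclusions of Theorem 7, and let $\varepsilon\le1/4$. In (a) and (b), let $\mathcal C$ be a confidence set of level $\delta$ based on an $\varepsilon$-sparse penalized least squares estimator.*

*(a) If the penalty is convex, or if $\varepsilon\le\Phi(-7\sqrt k)$, then*
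$$\sup_\theta P_\theta\big(\sqrt n\operatorname{diam}(\mathcal C)\ge c\,z\sqrt k\,e^{c\psi}\big)\ge\delta-e^{-ck}.$$

*(b) If $\varepsilon\le\Phi(-7\sqrt k)$, then for every unit vector $e$*
$$\sup_\theta P_\theta\big(\sqrt n\operatorname{ext}(\mathcal C,\hat\theta,e)\ge c\,z\exp(c\psi)/|e|_1\big)\ge\delta-\exp(-k).$$

*(c) There are an $\varepsilon$-sparse estimator with a norm penalty and a confidence set $\mathcal C$ of level $\delta$ based on it such that*
$$\sqrt n\operatorname{diam}(\mathcal C)\le C\sqrt k\,\big(z\,e^{C\bar\psi}+(1-\delta)^{-1/2}\big).$$

**Proof.** We use the two observations underlying Pötscher's (2009) Theorem 2. If $\theta\in\mathcal C$, then almost surely $\operatorname{diam}(\mathcal C)\ge|\hat\theta-\theta|$. If in addition $\hat\theta=0\ne\theta$, then $\operatorname{ext}(\mathcal C,\hat\theta,\theta/|\theta|)\ge|\theta|$. On $\mathcal E$, the norms $|X\vartheta|$ and $\sqrt n|\vartheta|$ agree up to a factor of $5$.

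If $z\ge7\sqrt k$, take $t=z/2$ and $N=3^{k+1}$ in Theorem 3(a). Its bound is then at most $(N+1)ke^{-z^2/8}\le e^{-k}$. Theorem 7(b) and (c) now give (a) and (b).

For a convex penalty, use Theorem 3(b) with $s=zR/2$, noting that $s^2\ge ck$.

Part (c) follows from Theorem 3(c), Theorem 7(a), the inequality $t\le Cz$, and Markov's inequality for $|Z_W|^2$. ∎

### 3.1 The lower bounds

We add the regressors one at a time. Let $X^{(j)}$ consist of the residuals of $x_1,\dots,x_j$ after regression on $x_{j+1},\dots,x_k$, and let $u_j$ be its normalized last column. The vectors $u_1,\dots,u_k$ are orthonormal. The column space of $X^{(j)}$ is
$$W_j=\operatorname{span}(u_1,\dots,u_j)=\operatorname{span}(a_1,\dots,a_j),$$
and the unit normals belonging to $X^{(j)}$ are $a_1,\dots,a_j$. Put $\ell_j=\langle a_j,u_j\rangle$. On $\mathcal E$ we have $\ell_j\ge s_{\min}(X)/s_{\max}(X)\ge1/K$.

For a given $j\ge2$, put $g_i=\langle x_i,u_j\rangle$ for $i<j$, and define a linear functional on $W_{j-1}$ by
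$$\varphi_j(X^{(j-1)}b)=g'b.$$
Given $x_j,\dots,x_k$, the columns of $X^{(j-1)}$ are independent standard normal vectors in the orthogonal complement of $x_j,\dots,x_k$. The vector $g$ is standard normal and independent of them.

Finally, define
$$w_j=\max\{t:tu_j\in O_{3^j}(X^{(j)})\},\qquad\rho_j^2=w_1^2+\dots+w_j^2 .$$
These quantities depend only on the Gram matrix of $X^{(j)}$, and $w_1=1$.

**Lemma 9** *(a) Let $i\le j$ and $v\in O_N(X^{(i)})$. At most $N$ moves of $X^{(j)}$ take any $y\in W_j\cap W_i^\perp$ to $y+v$.*

*(b) If $v\in O_N(X^{(j-1)})$, then*
$$\ell_j\big(1+\ell_j|\varphi_j(v)|\big)u_j\in O_{N+2}(X^{(j)}).$$

*(c) For all $\sigma_i\in\{-1,0,1\}$, the vector $\sum_{i\le j}\sigma_iw_iu_i$ belongs to $O_{(3^{j+1}-3)/2}(X^{(j)})$.*

**Proof.** (a) Keep the moves $A^\pm$ that produce $v$, and replace each $P_S$ by $P_{S\cup\{i+1,\dots,j\}}$. These maps act on $W_i$ as before and preserve the component orthogonal to $W_i$.

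(b) Reach $v$, apply $A_j^\pm$, and project onto the last column of $X^{(j)}$. The result is $\ell_j(\pm1-\langle a_j,v\rangle)u_j$. For $i<j$, the $i$-th column of $X^{(j-1)}$ equals that of $X^{(j)}$ minus $g_iu_j$. Hence $\langle a_j,v\rangle=-\ell_j\varphi_j(v)$. Choose the sign suitably and use the symmetry of $O_{N+2}$.

(c) Use (a) to add the summands in decreasing order of their indices. ∎

In particular, on $\mathcal E$,
$$w_j\ge K^{-1}+K^{-2}|\varphi_j(v)|\qquad\text{for all }v\in O_{3^j-2}(X^{(j-1)}).\tag{8}$$

The two terms of $\psi$ come from two ways of making $\varphi_j(v)$ large. The first uses two projections to spread a reachable vector over a fixed fraction of all regressors, chosen to match $g$.

**Lemma 10** *Let $k/2<j\le k$, and let $v\in W_{j-1}$ be a measurable function of $X^{(j-1)}$. With probability at least $1-Ce^{-ck}$ there are moves $P_J,P_S$ of $X^{(j-1)}$ such that*
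$$\varphi_j(P_SP_Jv)\ge c\,\kappa\,|v|.$$

**Proof.** Condition on $x_j,\dots,x_k$. Write $p=j-1$ and $\tilde X=X^{(j-1)}$, with columns $\tilde x_i$. Partition the columns into 100 fixed blocks, each of size at most $p/99$.

*Step 1: inner products are spread out.* Fix a block $J$ and condition on its columns. The inner products of the other columns with an orthonormal basis of their span $L_J$ form a standard Gaussian matrix.

Apply (7) with $t=\sqrt p/3$ to this matrix and to every submatrix obtained by deleting at most $p/400$ rows. There are at most $(400e)^{p/400}\le e^{p/50}$ such submatrices, while each exceptional event has probability at most $e^{-p/18}$. Thus, except with probability $Ce^{-ck}$, all these matrices, for all blocks, have their singular values in $(\sqrt p/2,2\sqrt p)$.

On this event take any unit vector $y\in L_J$ and put $s_i=\langle\tilde x_i,y\rangle$. More than $p/400$ indices $i\notin J$ have $|s_i|\ge1/2$, since otherwise deleting them would contradict the lower singular value bound. By the upper bound, at most $p/900$ indices $i\notin J$ have $|s_i|>60$. Hence
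$$I=\{i\notin J:1/2\le|s_i|\le60\}\quad\text{satisfies}\quad\#I\ge p/800 .$$

*Step 2: choice of $J$.* We may also assume that the eigenvalues of $\tilde X'\tilde X$ lie in $[n/K,Kn]$. This event depends only on $\tilde X$. It contains $\mathcal E$, because $(\tilde X'\tilde X)^{-1}$ is a principal submatrix of $(X'X)^{-1}$. Summing over the blocks gives
$$\sum_J|P_Jv|^2\ge\frac{|\tilde X'v|^2}{Kn}\ge\frac{|v|^2}{K^2}.$$
Assume $v\neq0$, choose the first block with $|P_Jv|\ge|v|/(10K)$, and apply Step 1 to $y=P_Jv/|P_Jv|$.

*Step 3: choice of $S$.* None of these choices involves $g$. Put
$$S=\{i\in I:|g_i-4K^2s_i|\le1\}.$$
Given $\tilde X$, the elements of $I$ belong to $S$ independently, each with probability at least an absolute positive constant. Thus $\#S\ge ck$, except with probability $e^{-ck}$.

Moreover, $|g_S-4K^2s_S|\le\sqrt{\#S}\le2|s_S|$. Therefore
$$\varphi_j(P_Sy)=g_S'(\tilde X_S'\tilde X_S)^{-1}s_S\ge\frac{4K|s_S|^2}{n}-\frac{2K|s_S|^2}n\ge\frac{K\,\#S}{2n}\ge c\kappa .$$
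Multiplication by $|P_Jv|$ completes the proof. ∎

**Proposition 11** *With probability at least $1-Ce^{-ck}$,*
$$w_k\ge c\,e^{c\psi_2}\qquad\text{and}\qquad\rho_k\ge c\sqrt k\,e^{c\psi_2}.$$

**Proof.** For each $j>k/2$ apply Lemma 10 to $v=\sum_{i<j}w_iu_i$. By Lemma 9(c), the point $P_SP_Jv$ is reachable in $(3^j+1)/2\le3^j-2$ moves. With the stated probability, (8) therefore gives
$$w_j\ge c\kappa\rho_{j-1},\qquad\rho_j^2\ge(1+c\kappa^2)\rho_{j-1}^2\qquad(k/2<j\le k).$$
Also by (8), $\rho_{\lfloor k/2\rfloor}\ge c\sqrt k$. Since $k\kappa^2=\psi_2$, we obtain
$$\rho_{k-1}\ge c\sqrt k\,e^{c\psi_2},\qquad w_k\ge c\sqrt{\psi_2}\,e^{c\psi_2}.$$
If $\psi_2<1$, use $w_k\ge1/K$ in place of the last bound. ∎

The second construction uses only the regressors most strongly correlated with the new one. Choosing these afresh at every stage produces the logarithm in $\psi_1$.

**Proposition 12** *With probability at least $1-C\exp(-ck^{1/3})$,*
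$$w_k\ge c\,e^{c\psi_1}\qquad\text{and}\qquad\rho_k\ge c\sqrt k\,e^{c\psi_1}.$$

**Proof.** If $\lambda$ is bounded by an absolute constant, the claim follows from $w_j\ge1/K$. If $k>n^{0.9}$, then $\psi_1\le C\psi_2$ and Proposition 11 applies. We may thus assume that $k\le n^{0.9}$ and that $\lambda$ exceeds a large absolute constant. Put
$$h=\sqrt{\log\lambda},\qquad d=\lceil16K^{5/2}\sqrt n/h\rceil\le k/4.$$
We claim that, for $j>k/2$ and $T>0$,
$$P(w_j<2T)\le4\max_{j-d\le i<j}P(w_i<T)+Ce^{-cd}.\tag{9}$$

Condition on $x_j,\dots,x_k$, and relabel the columns of $X^{(j-1)}$ in increasing order of $|g_i|$. The relabelled design $\tilde X$ has the same law as $X^{(j-1)}$, is independent of $g$, and has the same reachable sets. Denote its columns by $\tilde x_i$ and its associated quantities by $\tilde u_i,\tilde w_i$. Let $D=\{j-d,\dots,j-1\}$. We need three facts.

First, the expected number of $i<j$ with $|g_i|\ge h$ is at least
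$$ck\lambda^{-1/2}/h=c\sqrt{\lambda n}/h\ge2d.$$
By Chernoff's bound, $|g_i|\ge h$ for all $i\in D$, except with probability $e^{-d/4}$.

Second, $\tilde w_i$ has the same law as $w_i$. By Markov's inequality, at most $d/4$ indices in $D$ have $\tilde w_i<T$, except with probability $4\max_{i\in D}P(w_i<T)$.

Third, put $f_i=\varphi_j(\tilde u_i)$. Expanding $\tilde x_i$ in the vectors $\tilde u_i,\dots,\tilde u_{j-1}$ gives
$$\langle\tilde x_i,\tilde u_i\rangle f_i=g_i-\Big\langle\tilde x_i,\sum_{i<r<j}f_r\tilde u_r\Big\rangle.$$
Given $g$ and $\tilde x_{i+1},\dots,\tilde x_{j-1}$, the last inner product is centered normal, possibly degenerate. The right-hand side therefore has absolute value at least $|g_i|$ with conditional probability at least $1/2$. Revealing the columns in decreasing order and comparing with a binomial variable shows that this happens for at least $3d/8$ indices in $D$, except with probability $e^{-d/32}$.

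On $\mathcal E$ we also have $|\tilde x_i|\le\sqrt{Kn}$. Outside the exceptional events, at least $d/8$ indices thus satisfy both $\tilde w_i\ge T$ and $|f_i|\ge h/\sqrt{Kn}$. Apply Lemma 9(c) and (8) to $v=\sum_{i\in D}\operatorname{sign}(f_i)\tilde w_i\tilde u_i$. This gives
$$w_j\ge K^{-2}\,\frac d8\,\frac{Th}{\sqrt{Kn}}\ge2T,$$
and proves (9).

Starting from $P(w_j<1/K)\le P(\mathcal E^c)$, induction in (9) yields
$$P(w_j<2^m/K)\le C4^me^{-cd}\qquad(k/2+md<j\le k).$$
Take $m=\lfloor k/(4d)\rfloor$, so that $m\ge c\psi_1$. For large $k$ we have $d\ge k^{1/3}$, and $m/d\le Ck(\log n)/n$ is as small as we please. A union bound shows that $w_j\ge2^m/K$ for all $j>3k/4$, with the stated probability. Both conclusions follow. ∎

**Proof of Theorem 7(b) and (c).** Since $\max(\psi_1,\psi_2)\ge\psi/2$, Propositions 11 and 12 give
$$\rho_k\ge c\sqrt k\,e^{c\psi},\qquad w_k\ge c\,e^{c\psi},$$
except with probability $C\exp(-ck^{1/3})$. Lemma 9(c) proves (b).

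Next, $u_k=x_k/|x_k|$, and the columns of $X$ are exchangeable. By a union bound, $\operatorname{conv}O_N$ contains $\pm c\,e^{c\psi}x_i/|x_i|$ for every $i$, with probability at least $1-C/k$. Taking convex combinations and using $|x_i|\le5\sqrt n$ proves (c). ∎

**Remark 13** *(Arbitrary penalties and moderate $\varepsilon$)* Suppose $k\ge\gamma n$ for a fixed $\gamma>0$, and let $32\log k\le z^2\le6k$. Put $m=\lfloor z^2/12\rfloor$. Start from $a_1$ and apply Lemmas 10 and 9 for $j=k-m+1,\dots,k$. Each stage changes the number of moves from $N$ to at most $2N+4$, and multiplies the squared length by at least $1+c\gamma^2$. The final vector lies in $O_{5\cdot2^m}$.

Now use Theorem 3(a) with $t=z/2$. With probability at least $1-Ce^{-ck}$ over $X$, every confidence set of level $\delta$ based on an $\varepsilon$-sparse penalized least squares estimator satisfies
$$\sup_\theta P_\theta\big(\sqrt n\operatorname{diam}(\mathcal C)\ge c\,z\,e^{c\gamma^2z^2}\big)\ge\delta-6/k.$$
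In this range the lower bound is a power of $1/\varepsilon$, whereas the benchmark of Remark 1 grows only like $\sqrt{\log(1/\varepsilon)}$.

**Remark 14** *(Scope)* Condition (2) is uniform in $\theta$, unlike the definition of sparsity in Pötscher (2009). The lower bounds do not apply to estimators that are only pointwise sparse, such as minimum BIC. Nor do they apply to penalties that depend on the response, such as that of the adaptive LASSO. The constants have not been optimized.

Two questions remain open. We do not know whether the factor $\min\{\log^2k,n/k\}$ in $\bar\psi$ can be removed. We also do not know whether a nonconvex penalty can avoid the bound in Corollary 8(a) when $\varepsilon$ is fixed.

## References

Aharoni, R., Duchet, P., and Wajnryb, B. (1984). Successive projections on hyperplanes. *J. Math. Anal. Appl.* 103, 134–138.

Amann, N., and Schneider, U. (2018). Asymptotic confidence regions based on the adaptive Lasso with partial consistent tuning. arXiv:1810.02665.

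Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Celentano, M., and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50, 170–196.

Davidson, K. R., and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Güntürk, C. S., and Thao, N. T. (2019). Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements. Preprint.

Halperin, I. (1962). The product of projection operators. *Acta Sci. Math. (Szeged)* 23, 96–99.

Kirchheim, B., Kopecká, E., and Müller, S. (2009). Do projections stay close together? *J. Math. Anal. Appl.* 350, 859–871.

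Lee, J. D., Sun, Y., and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. *Electron. J. Statist.* 9, 608–642.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 273–299.

Pötscher, B. M. (2009). Confidence sets based on sparse estimators are necessarily large. *Sankhyā* 71-A, 1–18. Numbering as in arXiv:0711.1036.

Pötscher, B. M., and Schneider, U. (2010). Confidence sets based on penalized maximum likelihood estimators in Gaussian regression. *Electron. J. Statist.* 4, 334–360.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Su, W., Bogdan, M., and Candès, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.* 45, 2133–2150.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* 11, 752–799.

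Zhao, P., and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2541–2563.
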